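# All Eigenvalue Clusters of the Fisher Information Matrix for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information matrix (FIM) of a ReLU network with Gaussian random weights and any fixed number $L\ge2$ of hidden layers, taking the weights of all layers as parameters. The input dimension $d$ tends to infinity, and the widths are powers $d^{\kappa_l}$ with $\kappa_l\ge1$. We prove the following. 1) The whole spectrum is a finite staircase. An explicit recursion gives exponents $0=s_0<\dots<s_n$ such that, up to logarithmic factors, the $j$-th eigenvalue is $d^{-s_r}$ for $d^{s_{r-1}}<j\le d^{s_r}$. It also gives the limiting trace of each cluster. 2) For equal widths with a non-integer exponent, every cluster has asymptotically the spectrum of an explicit matrix model, and a deterministic limiting shape. Almost all eigenvalues lie in clusters that do not exist at infinite width. 3) In the same case, the bulk of the FIM is the sum of the Kronecker product used in K-FAC and a second, crossed Kronecker product, which does not vanish as the width grows.

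## I. Introduction

The eigenvalues of the FIM tell us which directions in parameter space matter for the generalization error, and how fast gradient descent moves along them. Takeishi, Iida and Takeuchi [1] studied how these eigenvalues fall into groups. They took one hidden ReLU layer, let only the output weights vary, and described the first three groups, of sizes $1$, $d$ and about $d^2/2$. They left open what the FIM looks like for a deep network with all weights as parameters, and whether the grouping survives there.

This paper answers both questions for random weights. The grouping survives, and we find all the groups. They differ from those predicted at infinite width. For example, with two hidden layers of width $p=d^\kappa$, $1<\kappa<2$, there are six clusters. Their sizes are of order
$$1,\quad d,\quad p,\quad d^2,\quad dp,\quad p^2,$$
and their eigenvalues are of the reciprocal orders. The three clusters that involve $p$ carry about a third of the trace.

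The reason is that a layer of $p$ neurons compresses every family of functions of dimension larger than $p$. The compressed part then acts as $p$ new Gaussian inputs. This happens in both the forward and the backward pass, and the gradient is the product of the two signals.

Section II discusses earlier work and Section III defines the network. Section IV contains the decomposition of the FIM and the evaluation of its eigenvalues. Section V works out an example, and Section VI treats gradient descent and K-FAC. Two lemmas are proved in the appendices.

## II. Related works

### A. Related works on Neural Tangent Kernel

The FIM has the same nonzero eigenvalues as the finite-width Neural Tangent Kernel (NTK) [2], regarded as an integral operator. At infinite width its eigenfunctions are spherical harmonics [3], [4]. For one hidden layer of polynomial width, [5]–[7] show that the low-degree part behaves as at infinite width, while the high-degree part acts like noise.

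Limiting spectra are known when the widths are proportional to $d$. Pennington and Worah [8] treated the FIM of one hidden layer. Benigni and Paquette [9] obtained the bulk law of its NTK with order $d^2$ samples, and a symmetric-tensor structure related to our Theorem 4 appears in their work. Fan and Wang [10] treated deep networks with order $d$ samples. A linear-plus-noise recursion for deep forward features appears in [11].

We allow any fixed depth and polynomial widths, and we follow the spectrum from the first eigenvalue to the bulk. To our knowledge, the resulting staircase and the form of the clusters created by the widths are new.

### B. Other related works

Karakida, Akaho and Amari [12] computed the mean, variance and maximum of the eigenvalues of the deep FIM by mean field theory. Arjevani [13] explains clusters of Hessian eigenvalues by broken symmetry. K-FAC is due to Martens and Grosse [14].

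Several of our tools come from elsewhere. Tree expansions of networks and of iterative algorithms appear in [15], [16]. The bound on graph matrices by vertex separators is from [17], and our proof of it follows the iteration in [18]. Gaussian conditioning for the backward pass is used as in [19]. Testing Gaussianity through inner products of two independent samples is in the spirit of [20].

## III. Preliminaries

### A. Deep network

Fix $L\ge2$ and $\kappa_1,\dots,\kappa_L\ge1$. The hidden layers have widths $p_l\asymp d^{\kappa_l}$. Put $p_0=d$, $\kappa_0=1$, $p_{L+1}=1$ and $\kappa_{L+1}=0$. The matrices $W^l\in\mathbb R^{p_l\times p_{l-1}}$ have independent $N(0,1)$ entries. With $\varphi(z)=\sqrt2\max(z,0)$, the network is
$$h^0=x,\qquad h^l=p_l^{-1/2}\varphi(W^lh^{l-1}),\qquad f=W^{L+1}h^L .$$
Let $g^l=p_l^{-1/2}\varphi'(W^lh^{l-1})$, where $\varphi'(0)=0$. The gradient with respect to all $P=\sum_lp_lp_{l-1}$ weights is
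$$\nabla f=(\delta^l\otimes h^{l-1})_{l=1}^{L+1},\qquad \delta^{L+1}=1,\qquad \delta^l=g^l\odot (W^{l+1})^T\delta^{l+1},$$
where $\odot$ is the Hadamard product.

### B. Fisher information matrix and generalization error

Let $x$ be uniform on the unit sphere. If the output is observed with standard Gaussian noise, the FIM is
$$J=E_x[\nabla f\,\nabla f^T].$$
By homogeneity, a standard Gaussian input gives $dJ$. In the linearized model, a parameter error $\theta$ causes the excess generalization error $\theta^TJ\theta$.

For a vector function $\Phi$ on the sphere, let $A_\Phi$ be the operator $\theta\mapsto\theta\cdot\Phi$ into $L^2$. The *rank* of $\Phi$ is the rank of $A_\Phi$. With $A=A_{\nabla f}$, we have $J=A^*A$.

## IV. Main result

### A. Notation

For standard Gaussians $Z,Z'$ with correlation $t$, we have [21]
$$F(t):=E[\varphi(Z)\varphi(Z')]=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.$$
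The Taylor coefficients of $F$ are non-negative. They are positive in degree one and in all even degrees, and $F(1)=F'(1)=1$.

For a series with real exponents, define $[\sum_s q_st^s]_\kappa=\sum_sq_st^{\min(s,\kappa)}$. Starting from $H_0=t$ and $B_{L+1}=1$, put
$$H_l=[F(H_{l-1})]_{\kappa_l},\qquad B_l=[F'(H_{l-1})B_{l+1}]_{\kappa_l},\qquad \Theta=\sum_{l=1}^{L+1}H_{l-1}B_l. \tag{1}$$
These are finite sums. We denote their coefficients of $t^s$ by $a_{l,s}$, $b_{l,s}$ and $c_s$. Let $0=s_0<\dots<s_n$ be the exponents with $c_s>0$.

The Euclidean or Frobenius norm is $|\cdot|$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Eigenvalues $\lambda_j$ are in decreasing order and are padded with zeros. Limits are in probability as $d\to\infty$. For positive operators, $X\sim Y$ means $\sum_j|\lambda_j(X)-\lambda_j(Y)|\to0$. By Lidskii's inequality, this follows from $\|X-Y\|_1\to0$.

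The letters $C$ and $\varepsilon$ denote positive constants, and $\Lambda$ denotes a power of $\log d$. They may change from line to line. A prime on a function of $x$ denotes its value at an independent input $x'$.

We write $X\prec a$ if $(E|X|^q)^{1/q}\le(q\log d)^Ca$ for all $q\ge2$, the expectation being over weights and inputs. We write $X\approx Y$ if $X-Y\prec d^{-1/2}$. The following standard rules will be used.

- **(R1)** The relation $\prec$ is compatible with sums, products, conditional expectations and maxima over $d^C$ indices. If $X\prec a$, then $\Pr(|X|>\Lambda a)\le d^{-C}$ for any given $C$ and a suitable $\Lambda$. If $X\approx0$, the indicator of $|X|>\varepsilon$ is $\prec d^{-C}$ for every $C$. Such events can therefore be ignored when estimating quantities that are $\prec1$.
- **(R2)** A Hilbert-valued Gaussian polynomial of degree $k$ has $L^q$ norm at most $q^{k/2}$ times its $L^2$ norm [22]. We apply this conditionally.
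- **(R3)** If $X_1,\dots,X_m$ are conditionally i.i.d., their conditionally centered sum has $L^q$ norm at most $C\sqrt{qm}\,\|X_1\|_{L^q}$.

For a standard Gaussian vector $G$, the Wick product ${:}\prod_{j\le k}G\cdot y_j{:}$ is the projection of the product onto the $k$-th Wiener chaos. It is multilinear in the $y_j$. Two Wick products of the same degree have inner product $\operatorname{perm}(y_i\cdot\tilde y_j)$, the permanent [22].

### B. Summary of findings

1. For each exponent $s$ of $\Theta$, the FIM has a cluster of about $d^s$ eigenvalues of size about $d^{-s}$, whose sum tends to $c_s$. There are no further plateaus between these (Theorem 2).
2. The FIM is approximately a sum of explicit matrices $J_s$ with asymptotically orthogonal ranges, one for each cluster (Theorem 1).
3. Suppose all widths equal $p\asymp d^\kappa$, where $\ell<\kappa<\ell+1$ for an integer $\ell\ge1$. The possible exponents are
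$$0,1,\dots,2\ell;\qquad \kappa,\kappa+1,\dots,\kappa+\ell;\qquad 2\kappa .$$
The clusters in the first list are asymptotically flat and correspond to spherical harmonics. The others are described by a linear Gaussian model (Theorem 3).

*Remark 1:* Without the brackets, (1) is the recursion for the infinite-width NTK.

*Remark 2:* For $L\ge3$, all $3\ell+3$ exponents in 3) occur. If all widths are proportional to $d$, there are three clusters, of sizes about $1$, $d$ and $d^2$.

*Remark 3:* At the end of each cluster, Theorem 2 leaves a window of indices of polylogarithmic ratio, in which it gives only one-sided bounds at each of the two adjacent scales. The exact shapes in Theorem 3 are proved only in case 3).

### C. Calculation of the gradient

Each $h^l$ has a large component that does not depend on $x$, and we first split it off. Put $\rho_l=a_{l,0}$, so that $\rho_0=0$ and $\rho_l=F(\rho_{l-1})\in(0,1)$. Define
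$$\Psi_k(b,v)=\partial_b^kE\varphi(b+vZ),\qquad \psi_k^l(\beta)=\Psi_k\big(\sqrt{\rho_{l-1}}\,\beta,\sqrt{1-\rho_{l-1}}\big).$$
The chaos expansion of $\varphi(b+G\cdot y)$ is $\sum_k\Psi_k(b,|y|)\,{:}(G\cdot y)^k{:}/k!$. That of $\varphi'(b+G\cdot y)$ has $\Psi_{k+1}$ in place of $\Psi_k$. Applying this to two Gaussians with the common part $\sqrt{\rho_{l-1}}\,\beta$ gives
$$E\,\psi_k^l(Z)^2=F^{(k)}(\rho_{l-1}). \tag{2}$$

Take independent standard Gaussian vectors $\beta^l\in\mathbb R^{p_l}$ and matrices $G^l\in\mathbb R^{p_l\times p_{l-1}}$, with rows $G_i^l$. Put $\bar h^l=p_l^{-1/2}\psi_0^l(\beta^l)$ and $e^l=\bar h^l/|\bar h^l|$, with $\bar h^0=e^0=0$. We realize the weights as
$$W^l=\beta^l(e^{l-1})^T+G^l\big(I-e^{l-1}(e^{l-1})^T\big)\quad(l\le L),\qquad W^{L+1}=G^{L+1}.$$
Let $\mathcal F_l$ be generated by $x,x'$ and $(\beta^m,G^m)_{m\le l}$. Given $\mathcal F_{l-1}$, the matrix $W^l$ is standard Gaussian, as required. With $\alpha^l=e^l\cdot h^l$ and $y^l=h^l-\alpha^le^l$, the preactivations are
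$$z_i^l=\alpha^{l-1}\beta_i^l+G_i^l\cdot y^{l-1}.$$

**Lemma 1.** For $0\le l\le L$,
$$\alpha^l\approx\sqrt{\rho_l},\qquad |y^l|^2\approx1-\rho_l,\qquad y^l\cdot y'^l\approx0,\qquad y^l\approx h^l-\bar h^l .$$

*Proof of Lemma 1.* For $l=0$, use $x\cdot x'\prec d^{-1/2}$. Assume the claim for $l-1$. By (R3), each of
$$|h^l|^2,\qquad h^l\cdot h'^l,\qquad |\bar h^l|^2,\qquad \bar h^l\cdot h^l$$
is $\approx$ its mean given $\mathcal F_{l-1}$. Near the limiting values, these means are Lipschitz functions of $\alpha^{l-1}$, $\alpha'^{l-1}$ and the Gram matrix of $y^{l-1},y'^{l-1}$. By (R1) and (2), they are $\approx1,\rho_l,\rho_l,\rho_l$, respectively. The four claims follow. ∎

Let $\bar\kappa=\max_l\kappa_l$ and $D=\lceil12\bar\kappa\rceil$. The *tail* $\tau_i^l$ is the part of $\varphi(z_i^l)$ in the chaoses of $G_i^l$ of degree greater than $D$, with $\beta_i^l$ and $\mathcal F_{l-1}$ held fixed. By (R2), $\tau_i^l\prec1$.

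We define vectors $h_s^l$ recursively. In layer $0$ there is only $h_1^0=x$. The *terms* of $h^l$ are the vector $p_l^{-1/2}\tau^l$, which has *order* $\infty$, and the vectors
$$X_i=p_l^{-1/2}\,\frac{\psi_k^l(\beta_i^l)}{k!}\;{:}\prod_{j=1}^kG_i^l\cdot h^{l-1}_{\sigma_j}{:}\qquad(0\le k\le D,\ \ \sigma_1,\dots,\sigma_k>0),$$
which have order $\sigma_1+\dots+\sigma_k$. Let $h_s^l$ be the sum of the terms with $\min(\text{order},\kappa_l)=s$. Define the terms of $g^l$ and their sums $g_s^l$ in the same way, using $\psi_{k+1}^l$ and the tail of $\varphi'(z_i^l)$. By (R2) and induction, every term has entries $\prec p_l^{-1/2}$.

Finally, starting from $\delta_0^{L+1}=1$, put
$$\delta_s^l=\sum_{\min(\sigma+\tilde\sigma,\kappa_l)=s}g_\sigma^l\odot(G^{l+1})^T\delta_{\tilde\sigma}^{l+1},\qquad \Phi_s=\Big(\sum_{\sigma+\tilde\sigma=s}\delta_\sigma^l\otimes h_{\tilde\sigma}^{l-1}\Big)_{l=1}^{L+1}.$$

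To control the backward pass, we read it from the bottom up. For $l\le m\le L$, let $w^m$ be $\mathcal F_m$-measurable with entries $\prec p_m^{-1/2}$, and let $w^{L+1}=1$. Put
$$M^l=\operatorname{diag}(w^l),\qquad M^m=\operatorname{diag}(w^m)G^mM^{m-1}.$$
The *chain* of $w$ is $\operatorname{ch}(w)=(M^{L+1})^T=w^l\odot(G^{l+1})^T(w^{l+1}\odot\cdots)$.

**Lemma 2.**

1. The rows of $M^m$ are $\prec p_m^{-1/2}$, and $\|M^m\|\prec d^{-1/2}$ for $m\le L$.
2. For two such sequences, $\operatorname{ch}(w)\cdot\operatorname{ch}(\tilde w)\approx\prod_m w^m\cdot\tilde w^m$.
3. If $w^m\approx g^m$ for $l\le m\le L$, then $\operatorname{ch}(w)\approx\delta^l$.

*Proof of Lemma 2.* 1) The matrix $G^m$ is independent of $M^{m-1}$, so the row bound follows from (R2). Chevet's inequality $E\|G^mM\|\le\sqrt{p_m}\|M\|+|M|$ and Gaussian concentration give $\|M^m\|\prec d^{-1/2}$ by induction.

2) Write $M,\tilde M$ for the matrices of layer $m-1$. The quadratic form $(G_i^mM)\cdot(G_i^m\tilde M)$ has conditional mean $\langle M,\tilde M\rangle$. Its conditional standard deviation is at most $\sqrt2\|M\||\tilde M|\prec d^{-1/2}$. Multiplying by $w_i^m\tilde w_i^m$ and summing over $i$ gives $\langle M^m,\tilde M^m\rangle\approx(w^m\cdot\tilde w^m)\langle M,\tilde M\rangle$.

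3) Build $\bar M^m$ from $g^m$ and $W^m$, with $g^{L+1}=1$. Part 1) applies to it as well. Omitting layer indices on the right,
$$\bar M^m-M^m=\operatorname{diag}(g-w)W\bar M+\operatorname{diag}(w)(W-G)\bar M+\operatorname{diag}(w)G(\bar M-M).$$
The first summand is $\approx0$, because the rows of $W\bar M$ are $\prec1$. The second vanishes for $m=L+1$. Otherwise the $i$-th row of $(W-G)\bar M$ is $(\beta_i-G_i\cdot e)e^T\bar M$, which is $\approx0$ by 1). The third is $\approx0$ by (R2) and induction. ∎

**Lemma 3.** The function $\Phi_s$ vanishes unless $c_s>0$. Its rank is at most $Cd^s$, and $\Phi_0$ does not depend on $x$. Moreover,
$$\nabla f\approx\sum_s\Phi_s,\qquad \Phi_s\cdot\Phi_{\tilde s}\approx c_s1\{s=\tilde s\}.$$
The same holds for $h^l=\;$the forward signal, with $h_s^l$ and $a_{l,s}$, and for $\delta^l$, with $\delta_s^l$ and $b_{l,s}$.

*Proof of Lemma 3.* The vanishing follows by induction from (2). The rank of a multilinear expression is at most the product of the ranks of its arguments, and a vector of layer $l$ has rank at most $p_l$. This gives the rank bounds.

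Assume the claims for $h^{l-1}$. The derivatives of $\Psi_k(b,v)$ are bounded when $v$ is near $\sqrt{1-\rho_{l-1}}$. Hence Lemma 1 gives
$$\varphi(z_i^l)\approx\sum_{k\le D}\frac{\psi_k^l(\beta_i^l)}{k!}\,{:}(G_i^l\cdot y^{l-1})^k{:}+\tau_i^l, \tag{3}$$
and likewise for $\varphi'$. Since $y^{l-1}\approx\sum_{s>0}h_s^{l-1}$, rule (R2) yields $h^l\approx\sum_sh_s^l$ and $g^l\approx\sum_sg_s^l$.

Given $\mathcal F_{l-1}$, terms in different chaoses are orthogonal. For two terms of $h^l$ of the same degree $k\le D$,
$$E[X\cdot\tilde X\mid\mathcal F_{l-1}]=\frac{F^{(k)}(\rho_{l-1})}{k!^2}\operatorname{perm}\big(h^{l-1}_{\sigma_i}\cdot h^{l-1}_{\tilde\sigma_j}\big). \tag{4}$$
By (R3) and induction, $h_s^l\cdot h_{\tilde s}^l\approx0$ for $s\ne\tilde s$. For $s<\kappa_l$, we find that $|h_s^l|^2$ is $\approx$ the coefficient of $t^s$ in
$$\sum_kF^{(k)}(\rho_{l-1})(H_{l-1}-\rho_{l-1})^k/k!=F(H_{l-1}).$$
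Degrees $k>D$ do not contribute here, since all positive exponents are at least one. The case $s=\kappa_l$ follows from $|h^l|^2\approx1=H_l(1)$.

The same argument applies to $g^l$, with $F'$ in place of $F$. Each $\delta_s^l$ is a sum of chains of the vectors $g_\sigma^m$, so Lemma 2 proves the claims for $\delta^l$. Taking tensor products proves those for $\nabla f$. ∎

### D. Decomposition of the matrix $J$

Lemma 3 shows that $\Phi_s$ occupies at most $Cd^s$ dimensions. The next lemma shows that, after a small correction, it is spread over them almost evenly. Its proof is in Appendix A.

**Lemma 4.** There is $\tilde\Phi_s\approx\Phi_s$ with $E\|A_{\tilde\Phi_s}\|^2\le\Lambda d^{-s}$.

Write $A_s=A_{\Phi_s}$, $\tilde A_s=A_{\tilde\Phi_s}$ and $J_s=A_s^*A_s=E_x[\Phi_s\Phi_s^T]$. By Markov's inequality, with probability tending to one,
$$\Big\|A-\sum_sA_s\Big\|_2\le\frac\Lambda{\sqrt d},\qquad \|A_s-\tilde A_s\|_2\le\frac\Lambda{\sqrt d},\qquad \|\tilde A_s\|\le\Lambda d^{-s/2}. \tag{5}$$

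**Theorem 1.** We have $\operatorname{rank}J_s\le Cd^s$ and $\operatorname{tr}J_s\to c_s$. Further,
$$\Big\|J-\sum_sJ_s\Big\|_1\to0,\qquad \|J_s^{1/2}J_{\tilde s}^{1/2}\|_1\to0\quad(s\ne\tilde s),\qquad J\sim\bigoplus_sJ_s .$$

*Proof of Theorem 1.* The ranks and traces come from Lemma 3. For $s<\tilde s$, both $\|A_s^*A_{\tilde s}\|_1$ and $\|A_sA_{\tilde s}^*\|_1$ are at most
$$\|A_s\|_1\|\tilde A_{\tilde s}\|+\|A_s\|_2\|A_{\tilde s}-\tilde A_{\tilde s}\|_2\le\Lambda\big(d^{(s-\tilde s)/2}+d^{-1/2}\big).$$
Together with (5) and polar decomposition, this gives the first two limits. The matrix $\sum_sJ_s$ has the same nonzero eigenvalues as the block operator $(A_sA_{\tilde s}^*)_{s,\tilde s}$. Its off-diagonal blocks tend to zero in trace norm, which gives the last claim. ∎

### E. Evaluation of eigenvalues

**Theorem 2.** We have $P\asymp d^{s_n}$ and $\lambda_1(J)\to c_0$. There are $C$ and $\Lambda$ such that, with probability tending to one, for $1\le r\le n$,
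$$\lambda_j(J)\le\Lambda d^{-s_r}\quad\text{for all }j>Cd^{s_{r-1}},$$
$$\lambda_j(J)\ge d^{-s_r}/C\quad\text{for all }j\le d^{s_r}/\Lambda .$$
The sum of $\lambda_j(J)$ over $d^{s_r}/\Lambda<j\le Cd^{s_r}$ tends to $c_{s_r}$.

*Proof of Theorem 2.* We first show that $s_r-s_{r-1}\le1$. The largest exponent is $s_n=\max_l(\kappa_{l-1}+\kappa_l)$, so $P\asymp d^{s_n}$. The maximum is attained at some $2\le l\le L$. For this $l$ and every integer $k\ge0$, the series $H_{l-1}$ has the exponent $\min(2k,\kappa_{l-1})$. Also $B_l$ has the exponent $\min(k,\kappa_l)$, because all derivatives of $F$ are positive at $\rho_{l-1}>0$. The sums of these exponents run from $0$ to $s_n$ with gaps of at most one.

Let $m_r\asymp d^{s_r}$ be an integer bound on the rank of $\sum_{s\le s_r}A_s$, with $m_0=1$. By (5),
$$A=\sum_{s<s_r}A_s+\sum_{s\ge s_r}\tilde A_s+\mathcal E,\qquad \|\mathcal E\|_2\le\Lambda d^{-1/2}. \tag{6}$$
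The $m$-th singular value of $\mathcal E$ is at most $\|\mathcal E\|_2/\sqrt m$. For $j>2m_{r-1}$, Weyl's inequality therefore gives
$$\sqrt{\lambda_j(J)}\le\Lambda d^{-s_r/2}+\Lambda(d\,m_{r-1})^{-1/2}.$$
Since $s_r\le s_{r-1}+1$, this is the upper bound.

Put $\Sigma(j)=\sum_{i\le j}\lambda_i(J)$. As a function of $A$, $\sqrt{\Sigma(j)}$ is a norm bounded by both $\|\cdot\|_2$ and $\sqrt j\|\cdot\|$. For a large enough $\Lambda$, (6) and Lemma 3 give
$$\Sigma(j)\to\sum_{s<s_r}c_s\qquad\text{uniformly for }m_{r-1}\le j\le j_r:=\lfloor d^{s_r}/\Lambda\rfloor .$$
Likewise $\Sigma(j)\to\sum_sc_s$ for $j\ge m_n$. This proves the claims on $\lambda_1$ and on the sums. Finally, $m_r\lambda_{j_r}\ge\Sigma(m_r)-\Sigma(j_r)\to c_{s_r}$, which is the lower bound. ∎

### F. Shape of the clusters

In this subsection all hidden widths equal $p\asymp d^\kappa$, with $\ell<\kappa<\ell+1$. Abbreviate $\psi_k^l(\beta^l)$ to $\psi_k^l$, and put $\nu^l=(G^{l+1})^T\delta_0^{l+1}$. This vector does not depend on $x$.

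For a term $X$ of $g^l$, the *backward term* $X\odot(G^{l+1})^T\delta_\sigma^{l+1}$ has order equal to the order of $X$ plus $\sigma$. Let $\xi^l$ and $\zeta^l$ be the sums of the terms of $h^l$ and of the backward terms, respectively, whose order is strictly greater than $\kappa$. Listing the terms of order exactly $\kappa$, we obtain
$$\begin{aligned}h_\kappa^l&=p^{-1/2}\psi_1^l\odot G^lh_\kappa^{l-1}+\xi^l,\\ \delta_\kappa^l&=p^{-1/2}\big(\psi_1^l\odot(G^{l+1})^T\delta_\kappa^{l+1}+\psi_2^l\odot\nu^l\odot G^lh_\kappa^{l-1}\big)+\zeta^l,\end{aligned} \tag{7}$$
where $h_\kappa^0=0$ and $\delta_\kappa^{L+1}=0$. Stack all $\xi^l,\zeta^l$ into $\Xi\in\mathbb R^{2Lp}$. Solving the linear system (7) gives $h_\kappa^l=T_l\Xi$ and $\delta_\kappa^l=U_l\Xi$. The matrices $T_l,U_l$ do not depend on $x$, and $\|T_l\|,\|U_l\|\prec1$.

We will see that $\Xi$ behaves like a Gaussian vector with independent neurons. To describe its covariance, let $\langle\cdot\rangle$ be the sum of the coefficients of a series at exponents greater than $\kappa$. With $\tilde H=H_{l-1}-\rho_{l-1}$ and $\psi_k=\psi_k^l(\beta)$, define the symmetric $2\times2$ matrix $S^l(\beta,\nu)$ by
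$$S_{11}^l=\sum_{k\ge0}\frac{\psi_k^2}{k!}\langle\tilde H^k\rangle,\qquad S_{12}^l=\nu\sum_{k\ge0}\frac{\psi_k\psi_{k+1}}{k!}\langle\tilde H^k\rangle,$$
$$S_{22}^l=\sum_{k\ge0}\frac{\psi_{k+1}^2}{k!}\big\langle\tilde H^k(\nu^2+B_{l+1}-b_{l+1,0})\big\rangle .$$
Let $S$ be block diagonal, with the block $S^l(\beta_i^l,\nu_i^l)/p$ at the coordinates $(\xi_i^l,\zeta_i^l)$. Put
$$R_l=S^{1/2}T_l^TT_lS^{1/2},\qquad \tilde R_l=S^{1/2}U_l^TU_lS^{1/2}.$$
The following lemma is proved in Appendix B.

**Lemma 5.** Let $\omega=x\cdot x'$.

1. We have $h_s^l\cdot h'^l_{\tilde s}-1\{s=\tilde s\le\ell\}\,a_{l,s}\omega^s\prec p^{-1/2}$. The same holds for $\delta_s^l$ with $b_{l,s}$.
2. There are a constant $\mu$ and a random variable $\Omega$, independent of $(x,x')$, with $E\Omega^2=\mu$ and $E\Omega^4=3\mu^2+O(1/p)$, such that
$$\sqrt p\,\Xi\cdot\Xi'-\Omega,\qquad p\,\Xi^TS\Xi-\mu,\qquad p|S|^2-\mu$$
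are all $O(d^{-\varepsilon})$ in $L^4$.

Let $\Pi_k$ be the projection onto the spherical harmonics of degree $k$, and let $N_k\asymp d^k$ be its rank.

**Theorem 3.** For equal widths as above,
$$\Big\|A_kA_k^*-\frac{c_k}{N_k}\Pi_k\Big\|_1\to0\qquad(0\le k\le2\ell), \tag{8}$$
$$J_{\kappa+k}\sim\frac{I_{N_k}}{N_k}\otimes\sum_{l=1}^L\big(b_{l+1,k}R_l+a_{l-1,k}\tilde R_l\big)\qquad(0\le k\le\ell), \tag{9}$$
$$J_{2\kappa}\sim\sum_{l=2}^L\big(\tilde R_l\otimes R_{l-1}+R_{l-1}\otimes\tilde R_l\big)\Big|_{\text{symmetric tensors}}. \tag{10}$$
Multiply the right sides of (9) and (10) by $pN_k$ and $p^2$, respectively. Their empirical eigenvalue distributions converge weakly to nonrandom laws. So does that of $p^2J$.

*Proof of Theorem 3.* We repeatedly use $\|X\|_1\le\sqrt{\operatorname{rank}X}\,\|X\|_2$. Recall that the Hilbert–Schmidt norm of an integral operator is the $L^2$ norm of its kernel.

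*1) Proof of (8).* Since $\ell<\kappa$, Lemma 5 gives
$$\Phi_k\cdot\Phi_k'-c_k\omega^k\prec d^{-k/2-\varepsilon}.$$
Both kernels have rank $O(d^k)$, so their trace distance tends to zero.

Let $\mathbf Y_k$ list an orthonormal basis of the harmonics of degree $k$, divided by $\sqrt{N_k}$. Then $Q_k(\omega)=\mathbf Y_k\cdot\mathbf Y_k'$ is the kernel of $\Pi_k/N_k$. This is the Gegenbauer polynomial with $Q_k(1)=1$, and $Q_k(\omega)\prec d^{-k/2}$. The power $\omega^k$ is a convex combination of $Q_0,\dots,Q_k$, with weight $1-O(1/d)$ on $Q_k$. This proves (8).

*2) Proof of (9).* Choose $V$ with $V^TV=\sum_l(b_{l+1,k}T_l^TT_l+a_{l-1,k}U_l^TU_l)$. Lemma 5 gives
$$\Phi_{\kappa+k}\cdot\Phi'_{\kappa+k}-\omega^k\,V\Xi\cdot V\Xi'\prec p^{-1}.$$
The ranks are $O(pd^k)$ and $k<\kappa$, so the trace distance tends to zero. Replacing $\omega^k$ by $Q_k(\omega)$ changes the kernel by a difference of two positive kernels whose traces tend to zero. Hence $J_{\kappa+k}\sim(I\otimes V)\mathsf M(I\otimes V)^T$, where $\mathsf M$ is the second moment matrix of $\mathbf Y_k\otimes\Xi$. Now
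$$\Big|\mathsf M-\frac{I\otimes S}{N_k}\Big|^2=E_{x,x'}\big[Q_k(\omega)^2(\Xi\cdot\Xi')^2\big]-\frac{2E_x[\Xi^TS\Xi]}{N_k}+\frac{|S|^2}{N_k}.$$
Since $EQ_k(\omega)^2=1/N_k$, Lemma 5 shows that the expectation of the right side is $O(d^{-\varepsilon}/(pN_k))$. Thus
$$E\|\mathsf M-I\otimes S/N_k\|_1=O(d^{-\varepsilon}). \tag{11}$$
As $\|V\|\prec1$, we obtain (9).

*3) Proof of (10).* We have $\Phi_{2\kappa}=\mathcal V(\Xi\otimes\Xi)$, where $\mathcal V$ stacks the matrices $U_l\otimes T_{l-1}$. Let $\mathsf W_{ijkm}=S_{ij}S_{km}+S_{ik}S_{jm}+S_{im}S_{jk}$. Then
$$|E_x\Xi^{\otimes4}-\mathsf W|^2=E_{x,x'}(\Xi\cdot\Xi')^4-6E_x(\Xi^TS\Xi)^2+3|S|^4+6\operatorname{tr}S^4 .$$
Here $\operatorname{tr}S^4\prec p^{-3}$. By Lemma 5 the leading terms cancel in expectation, leaving $O(p^{-2}d^{-\varepsilon})$.

Regard both tensors as matrices of size $(2Lp)^2$. Their expected trace distance is $O(d^{-\varepsilon})$. The first summand of $\mathsf W$ has trace norm $|S|^2\prec1/p$. If $\mathsf X$ exchanges the two tensor factors, we obtain
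$$\big\|J_{2\kappa}-\mathcal V(S\otimes S)(I+\mathsf X)\mathcal V^T\big\|_1\to0. \tag{12}$$
Since $(I+\mathsf X)/2$ is the projection onto symmetric tensors, (10) follows.

*4) Limiting laws.* The vector $\delta_0^{l+1}$ is independent of $G^{l+1}$. Going down from the top, resample the component of $G^{l+1}$ along this vector. This rank-one change makes the Gaussian matrices in (7) independent of each other and of all $(\beta^l,\nu^l)$. The joint empirical law of $(\beta_i^l,\nu_i^l)_l$ converges to a Gaussian law.

Truncate these variables at a large constant. The perturbation of (9) and (10) has arbitrarily small relative rank. The blocks of $pR_l$ and $p\tilde R_l$ are now polynomials in independent normalized Gaussian matrices, their transposes, and independent bounded diagonal matrices with a convergent joint law. By Voiculescu's asymptotic freeness theorem [23, Sec. 5.4], the normalized trace of every such polynomial converges to a constant.

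This gives convergence of all moments in (9). For (10), use also
$$\operatorname{tr}[(X\otimes Y)(I+\mathsf X)]=\operatorname{tr}X\operatorname{tr}Y+\operatorname{tr}XY .$$
The truncated matrices have bounded norms with probability tending to one, so their eigenvalue distributions converge. The rank inequality removes the truncation. Finally, all $J_s$ with $s<2\kappa$ have rank $o(P)$, so Theorem 1 gives the claim for $p^2J$. ∎

## V. Numerical calculation

We evaluate (1) for $L=2$ and equal widths with $1<\kappa<2$. The numbers below are rounded values of the recursion, not simulation results.
$$\begin{aligned}H_1&=0.318+0.500\,t+0.182\,t^\kappa,& B_1&=0.302+0.276\,t+0.423\,t^\kappa,\\ H_2&=0.494+0.302\,t+0.205\,t^\kappa,& B_2&=0.603+0.168\,t+0.229\,t^\kappa.\end{aligned}$$
Then $\Theta=tB_1+H_1B_2+H_2$ gives six clusters, with total trace $3$.

| Order of cluster size | $1$ | $d$ | $p$ | $d^2$ | $dp$ | $p^2$ |
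|---|---|---|---|---|---|---|
| Limiting trace | 0.686 | 0.958 | 0.387 | 0.360 | 0.568 | 0.042 |

The first, second and fourth clusters are the counterparts of those in [1]. The other three are created by the finite width. The last contains almost all of the eigenvalues but only about 1.4% of the trace.

## VI. Behavior of gradient descent

Following [1], we call the number of eigenvalues above the reciprocal of the training time the effective number of parameters. At time $d^\gamma$ with $s_r<\gamma<s_{r+1}$, Theorem 2 shows that this number is $d^{s_r+o(1)}$.

The heights of the plateaus are explicit as well. Run population gradient flow in the linearized model, from an independent standard Gaussian parameter error. The mean excess error at time $d^\gamma$ is
$$\sum_j\lambda_j(J)e^{-2d^\gamma\lambda_j(J)}\to\sum_{s>\gamma}c_s .$$
Indeed, the summand is 1-Lipschitz in $\lambda_j$, so Theorem 1 lets us treat each $J_s$ separately. The rank bound handles $s<\gamma$, and (5) handles $s>\gamma$.

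The natural gradient removes the plateaus by inverting $J$. K-FAC [14] makes this cheaper by starting from the matrix $J^{K}$ below. We also define a crossed version $J^{X}$:
$$J^K_{(l,i,j),(m,i',j')}=E_x[\delta_i^l\delta_{i'}^m]\,E_x[h_j^{l-1}h_{j'}^{m-1}],$$
$$J^X_{(l,i,j),(m,i',j')}=E_x[\delta_i^lh_{j'}^{m-1}]\,E_x[h_j^{l-1}\delta_{i'}^m].$$
The bulk eigenvalues have order $1/P$. We therefore call a matrix *negligible* if, with probability tending to one, it is the sum of a matrix of rank $o(P)$ and a matrix of norm $o(1/P)$.

**Theorem 4.** In the setting of Theorem 3, $J-J^K-J^X$ is negligible. The matrix $J-J^K$ is not negligible, and neither is its diagonal block for $W^L$.

*Proof of Theorem 4.* A matrix whose trace norm tends to zero is negligible. So are the blocks that involve $W^1$ or $W^{L+1}$. By Theorem 1 and (12), up to a negligible matrix the $(l,m)$ block of $J$ is
$$U_lSU_m^T\otimes T_{l-1}ST_{m-1}^T+\big(U_lST_{m-1}^T\otimes T_{l-1}SU_m^T\big)\mathsf X .$$
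By Lemma 3, $h^l$ and $\delta^l$ differ from $T_l\Xi$ and $U_l\Xi$ by functions of rank $O(d^\ell)$ and by errors $\approx0$. Apply (11) with $k=0$. Each of the four factors above then differs from the corresponding factor of $J^K$ or $J^X$ by a matrix of rank $o(p)$ and a matrix of trace norm $o(1)$. The factors have bounded trace norms, so the first claim follows.

For the second claim, (7) gives
$$pU_LST_{L-1}^T=\operatorname{diag}(\psi_2^L\odot\nu^L)\cdot\frac{G^L}{\sqrt p}\cdot pT_{L-1}ST_{L-1}^T .$$
The last factor dominates the diagonal matrix with entries $S_{11}^{L-1}(\beta_i^{L-1})$. Both $\psi_2^L$ and $S_{11}^{L-1}$ are positive functions, and $\nu^L$ is standard Gaussian. We use the law of large numbers for the outer factors and the Marchenko–Pastur law for the middle one. For some $c>0$, with probability tending to one, each factor has at most $p/4$ singular values below $c$.

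Their product then has at least $p/4$ singular values of size at least $c^3$. Hence the crossed term in the $(L,L)$ block has at least $p^2/16$ singular values of size at least $c^6/p^2$. It is not negligible. ∎

## VII. Conclusion

The eigenvalues of the FIM of a deep random ReLU network form finitely many clusters, whose positions, sizes and traces are given by (1). For equal widths with a non-integer exponent, we also found the limiting shape of each cluster and the term that K-FAC omits in the bulk. The shapes for other widths, growing depth, and trained weights remain open.

## Appendix A: Proof of Lemma 4

**1) Diagrams.** Expand all sums in the definition of $\Phi_s$. This writes it as a finite sum of functions
$$\Delta=\operatorname{ch}(X^l,\dots,X^L)\otimes X^{l-1},$$
each supported on one parameter block, where $X^m$ is a *tree vector* of layer $m$. The tree vector of layer $0$ is $x$. A tree vector of layer $m\ge1$ has entries
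$$p_m^{-1/2}\eta(i)\;{:}\prod_jG_i^m\cdot X_j{:}\,,$$
where the $X_j$ are tree vectors of layer $m-1$. The *decoration* $\eta(i)\prec1$ is a function of $\beta_i^m$ or a tail. For a tail, the product is empty.

Draw a tree vector as a vertex in layer $m$ whose children are the roots of the $X_j$. Vertices in layer $0$ have the decoration $\sqrt d\,x_i$. Add an output vertex in layer $L+1$ with decoration $1$. The roots of $X^l,\dots,X^L$ and the output vertex form the *spine*, and we make each of them a child of the next.

We obtain a forest with two components. Its *terminals* are the lowest spine vertex and the root of $X^{l-1}$. Its *sources* are the tail vertices and the vertices in layer $0$. Give a vertex $u$ in layer $m(u)$ the weight $\kappa_{m(u)}$. Then
$$\text{every vertex set meeting all paths from sources to terminals has weight at least }s. \tag{13}$$
To see this, root each component at its terminal. The least weight needed for the subtree at $u$ is $\kappa_{m(u)}$ if $u$ is a source. Otherwise it is the minimum of $\kappa_{m(u)}$ and the sum over the branches at $u$. These are exactly the rules that assign the indices of $h_s^l$ and $\delta_s^l$.

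**2) Distinct labels.** Give each vertex $u$ a label $i_u\le p_{m(u)}$, and define
$$\tilde\Delta_{ab}=\sum_i\ \prod_up_{m(u)}^{-1/2}\eta_u(i_u)\prod_{v\text{ child of }u}G^{m(u)}_{i_ui_v}. \tag{14}$$
The sum is over labelings that are injective within each layer and give the terminals the labels $a,b$. We claim that $\tilde\Delta\approx\Delta$.

Let $\mathcal X^m$ be the part of (14) formed by the layers up to $m$. Its free indices are the labels in layer $m$ and copies of the labels of the terminals reached so far. Then $\mathcal X^m=\mathcal L_m\mathcal X^{m-1}$, where
$$(\mathcal L_m\mathcal X)_i=1\{i\text{ injective}\}\prod_up_m^{-1/2}\eta_u(i_u)\sum_j\mathcal X_j\prod_u\ {:}\!\!\prod_{v\text{ child of }u}\!\!G^m_{i_uj_v}{:}\,.$$
Here $u$ runs over layer $m$, and terminal indices are carried along. The Wick ordering has no effect on $\mathcal X^{m-1}$, which vanishes when labels repeat.

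For an $\mathcal F_{m-1}$-measurable $\mathcal X$ and an injective $i$, the sum over $j$ has conditional second moment at most $C|\mathcal X|^2$. By (R1) and (R2),
$$\mathcal X\prec a\quad\Longrightarrow\quad\mathcal L_m\mathcal X\prec a. \tag{15}$$

Let $\hat{\mathcal X}^m$ be the tensor product of the tree vectors at the vertices of layer $m$. At the spine vertex we use the matrix $M^m$ of Lemma 2 instead, and for $m\ge l$ we include the factor $X^{l-1}$. The tensors $\mathcal L_m\hat{\mathcal X}^{m-1}$ and $\hat{\mathcal X}^m$ differ in two ways.

First, the indicator removes a fraction $O(1/d)$ of the label tuples. If layer $m$ has $k$ vertices, each tuple contributes an entry $\prec p_m^{-k/2}$. The change is therefore $\approx0$.

Second, at a spine vertex the factor $G_i^mM^{m-1}$ stands inside the Wick product. The identity
$$\Big({:}\prod_jG\cdot X_j{:}\Big)(G\cdot y)-{:}(G\cdot y)\prod_jG\cdot X_j{:}=\sum_j(X_j\cdot y)\;{:}\prod_{j'\ne j}G\cdot X_{j'}{:}$$
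shows that this change is $\approx0$ too, because $|X_j^TM^{m-1}|\le|X_j|\,\|M^{m-1}\|\prec d^{-1/2}$.

The first argument also gives $\mathcal X^0\approx\hat{\mathcal X}^0$. Induction with (15) proves the claim.

Let $\tilde\Phi_s$ be the sum of the $\tilde\Delta$. It remains to prove $E\|A_{\tilde\Delta}\|^2\le\Lambda d^{-s}$. Assign each label of each layer independently and uniformly to one of the vertices in that layer. Let $I_u$ be the set assigned to $u$. Then (14) is a constant times the average, over assignments, of the sum restricted to $i_u\in I_u$. By convexity, we may fix the disjoint sets $I_u$. Different edges now use disjoint, hence independent, Gaussian blocks.

The proof of (15) also shows that the restricted sum is $\prec1$. This remains true if we replace decorations by $1$, leave further labels unsummed, or delete an edge while leaving its labels unsummed.

**3) Correlation of tails.** Let $\tau_i$ be a tail of $\varphi$ or $\varphi'$ in layer $m$, and let $E_i$ denote expectation over the row $G=G_i^m$. We claim that
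$$E_i[\tau_i\tau_i']\prec d^{-D/2},\qquad E_i[\tau_i\tau_i'G_jG_{j'}]\prec d^{-D/2}. \tag{16}$$
Let $e,e'$ be the directions of $y^{m-1},y'^{m-1}$; if one of these vectors is zero, its tail vanishes. By Lemma 1, $\chi=e\cdot e'\prec d^{-1/2}$, and we may assume $|\chi|\le1/2$.

The tails are series in the normalized Hermite polynomials $\mathrm{he}_k(G\cdot e)$ and $\mathrm{he}_{k'}(G\cdot e')$ with $k,k'>D$. For the product $Q$ of two such polynomials, $EQ=1\{k=k'\}\chi^k$. Integration by parts gives
$$E[QG_jG_{j'}]=1\{j=j'\}EQ+E[\partial_j\partial_{j'}Q].$$
Since $\mathrm{he}_k'=\sqrt k\,\mathrm{he}_{k-1}$, this vanishes unless $|k-k'|\le2$, and is at most $Ck|\chi|^{\min(k,k')-1}$ in absolute value. Summing with Cauchy–Schwarz bounds both quantities in (16) by $C|\chi|^D(E_i\tau_i^2\,E_i\tau_i'^2)^{1/2}$. This proves (16).

**4) Removing the tails.** We process the tail vertices from the highest layer down. Processing a vertex replaces its decoration by $1$ and makes its label a row index. At each stage we have a matrix function $Y(x)$ whose columns are indexed by the terminal labels. We regard it as an operator into a vector-valued $L^2$ space.

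Let $u$, in layer $m$, be the next tail vertex. Write
$$Y=\sum_{i\in I_u}Z_i,\qquad Z_i(x)=\tau_i(x)Y_i(x).$$
The processed operator $Y^+$ is the vertical stack of the $Y_i$. We have
$$\|Y\|^2\le\Big\|\sum_iZ_i^*Z_i\Big\|+\sum_{i\ne i'}\|Z_i^*Z_{i'}\|_2 .$$
In the first sum, split according to whether $|\tau_i(x)|\le\Lambda$. By (R1) and $Y_i(x)\prec1$, its expected norm is at most $\Lambda^2E\|Y^+\|^2+d^{-2\bar\kappa}$.

For the second sum, condition on everything except the rows $G_i^m$ with $i\in I_u$. No other remaining tail depends on these rows, because the higher tails have been processed. Thus either $Y_i$ is now fixed, or $u$ has a spine child and $Y_i=\sum_jG_{ij}^mY_{ij}$ with fixed $Y_{ij}(x)\prec1$. In both cases the $Z_i$ are conditionally independent. By (16),
$$K_i(x,x'):=E_i[Z_i(x)Z_i(x')^T]\prec d^{2\bar\kappa-D/2}.$$
For $i\ne i'$, independence gives $E\|Z_i^*Z_{i'}\|_2^2=E\langle K_i(x,x'),K_{i'}(x,x')\rangle$. There are $O(d^{2\bar\kappa})$ pairs and $D\ge12\bar\kappa$, so
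$$E\|Y\|^2\le\Lambda E\|Y^+\|^2+\Lambda d^{-2\bar\kappa}.$$
Since $s\le2\bar\kappa$, it suffices to bound the operator left after all tails have been processed.

That operator depends on $x$ only through the monomials $\prod_u\sqrt d\,x_{i_u}$, with $u$ in layer $0$. They are orthogonal on the sphere and have norm at most one. We may therefore replace them by row indices $i_u$. Conditioning on the $\beta^m$, we may also assume that all decorations are bounded by one, at the cost of a factor $\Lambda$.

**5) Removing the edges.** Consider a matrix $Y$ of the form (14), with independent Gaussian blocks and fixed decorations bounded by one. Let the labels of a vertex set $\mathcal R$ index its rows, and those of a set $\mathcal C$ index its columns. The two sets may overlap, and we assume that they cover all isolated vertices. We claim that
$$E\|Y\|^2\le\Lambda\max_{\mathcal S}\prod_{u\in\mathcal S}p_{m(u)}^{-1}, \tag{17}$$
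where $\mathcal S$ ranges over the sets meeting all paths from $\mathcal R$ to $\mathcal C$, including paths of length zero.

If there are no edges, $Y$ is block diagonal over the labels of $\mathcal R\cap\mathcal C$. Each block has squared Frobenius norm at most $\prod_{u\in\mathcal R\cap\mathcal C}p_{m(u)}^{-1}$, which proves (17).

Otherwise choose an edge $uv$ and write $Y=\sum_{i,j}G_{ij}Y^{ij}$. The noncommutative Khintchine inequality [24, Ch. 4] gives, conditionally on the other edges,
$$E\|Y\|^2\le C\log d\,\Big(\Big\|\sum(Y^{ij})^TY^{ij}\Big\|+\Big\|\sum Y^{ij}(Y^{ij})^T\Big\|\Big).$$
The two norms are the squared norms of the matrices obtained by deleting the edge and adding $u,v$ to $\mathcal R$ or to $\mathcal C$, respectively.

A separator for either new problem is a separator for the old one. In the first case, for example, an old path either avoids $\{u,v\}$ or has a final segment that starts there and does not use the edge. Induction on the number of edges proves (17).

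Take $\mathcal R$ to be the sources and $\mathcal C$ the terminals. By (13), the right side of (17) is at most $\Lambda d^{-s}$. ∎

## Appendix B: Proof of Lemma 5

We enlarge the probability space by independent Gaussians when needed.

**1) Independent backward weights.** Let $\mathsf P^l$ project onto the span of $y^l,y'^l$ and of $h_s^l,h_s'^l$ with $s>0$. Its rank is bounded. The terms of $h^l$ and $g^l$ at $x$ and $x'$ depend on $G^l$ only through $G^l\mathsf P^{l-1}$. With independent copies $\check G^l$, put
$$\tilde G^l=G^l(I-\mathsf P^{l-1})+\check G^l\mathsf P^{l-1}\quad(l\le L),\qquad \tilde G^{L+1}=G^{L+1}.$$
By successive conditioning, these are independent standard Gaussian matrices. They are also independent of the inputs, the $\beta^l$, and all these terms.

Replace $G^m$ by $\tilde G^m$ in a chain, keeping the vectors $w^m$. The old and new matrices $M^L,\tilde M^L$ differ by bounded rank. Since the widths are equal, both have operator norm $\prec p^{-1/2}$. Both are independent of $G^{L+1}$. Hence the chain changes by $\prec p^{-1/2}$, and both versions have entries $\prec p^{-1/2}$.

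The change in the inner product of two chains is a quadratic form in $G^{L+1}$. Its matrix has bounded rank and norm $\prec1/p$, so this change is $\prec1/p$.

The vectors $\delta_s^l$, $\zeta^l$ and $p^{-1/2}\nu^l$ are sums of chains. Also $S^l(\beta,\nu)$ is a polynomial in $\nu$ whose coefficients grow polynomially in $\beta$. It therefore suffices to prove the lemma with $\tilde G^m$ in the backward pass.

**2) Drift and fluctuation.** Let $\gamma_i^l$ list the inner products of $G_i^l$ with the vectors defining $\mathsf P^{l-1}$, and let $\Gamma^l$ be the Gram matrix of those vectors. Let $\tilde\gamma_i^l$ list the $i$-th entries of $(\tilde G^{l+1})^T\delta_s^{l+1}$, for all $s$ and both inputs. Let $\tilde\Gamma^l$ be the Gram matrix of these $\delta_s^{l+1}$. Conditioning first upward and then downward, we can write
$$\gamma_i^l=(\Gamma^l)^{1/2}n_i^l,\qquad \tilde\gamma_i^l=(\tilde\Gamma^l)^{1/2}\tilde n_i^l,$$
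where all $\beta_i^l,n_i^l,\tilde n_i^l$ are independent standard Gaussians, independent of $(x,x')$.

Let $X$ be a term at $x$ and $X'$ a possibly different term at $x'$, both of $h^l$ or both of $g^l$. Put $m(X,X')=E[X\cdot X'\mid\mathcal F_{l-1}]$. For two tails, this is $\prec d^{-D/2}$ by (16). Otherwise it is zero or is given by (4), with primed vectors in the second slot, and with $F'$ for terms of $g^l$.

The inner product of two backward terms is a combination of the sums
$$\sum_iX_iX_i'\,\tilde n_{ia}^l\tilde n_{ib}^l,$$
whose coefficients are products of two entries of $(\tilde\Gamma^l)^{1/2}$. In these sums, and in $X\cdot X'$, the summands are i.i.d. given the inputs and $(\beta^m,n^m)_{m<l}$. By (R3), each forward or backward inner product is therefore
$$\text{drift}+p^{-1/2}\cdot\text{fluctuation},\qquad \text{fluctuation}\prec1 .$$
The drift is $m(X,X')$ for forward terms, and $m(X,X')\,\delta_\sigma^{l+1}\cdot\delta'^{\,l+1}_{\tilde\sigma}$ for backward terms.

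**3) Proof of part 1).** Start from $x\cdot x'=\omega$ and insert the induction hypothesis into (4). Up to errors $\prec p^{-1/2}$, only pairs of equal integer order $s$ contribute, and they give a multiple of $\omega^s$. For $s\le\ell$, the multiple is the coefficient of $t^s$ in $F(H_{l-1})$, as in Lemma 3. For $s>\ell$, we have $\omega^s\prec p^{-1/2}$. This proves the claim for $h^l$. Downward induction gives the coefficients of $F'(H_{l-1})B_{l+1}$ in the same way, and proves the claim for $\delta^l$.

In particular, both $h_\sigma^l\cdot h'^l_{\tilde\sigma}$ and $\delta_\sigma^l\cdot\delta'^l_{\tilde\sigma}$ are $\prec d^{-\sigma/2}$. Every term of $\Xi$ has order at least $\ell+1$. The total drift of $\Xi\cdot\Xi'$ is thus $\prec d^{-(\ell+1)/2}$, which is $O(p^{-1/2}d^{-\varepsilon})$.

**4) Proof of part 2).** By Lemmas 1 and 3 and part 1), $\Gamma^l$ and $\tilde\Gamma^l$ are $\approx$ the covariance matrices of the following *ideal neuron*. It has independent variables
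$$\beta\sim N(0,1),\qquad \gamma_s\sim N(0,a_{l-1,s})\ \ (s>0),\qquad \tilde\gamma_s\sim N(0,b_{l+1,s})\ \ (s\ge0).$$
The coordinate belonging to $y^{l-1}$ is $\sum_s\gamma_s$, and $\nu=\tilde\gamma_0$. The primed variables share $\beta$ and $\nu$, and are otherwise an independent copy. The ideal values of $\sqrt p\,\xi_i^l$ and $\sqrt p\,\zeta_i^l$ are
$$\sum_k\frac{\psi_k}{k!}\sum_{\sigma_1+\dots+\sigma_k>\kappa}{:}\gamma_{\sigma_1}\cdots\gamma_{\sigma_k}{:}\,,\qquad \sum_k\frac{\psi_{k+1}}{k!}\sum_{\sigma_1+\dots+\sigma_k+\sigma>\kappa}{:}\gamma_{\sigma_1}\cdots\gamma_{\sigma_k}{:}\;\tilde\gamma_\sigma .$$
The degrees $k>D$ make up the tails. Given $(\beta,\nu)$, this pair is centered. Its covariance is $S^l(\beta,\nu)$, by the permanent formula.

Construct the ideal neurons from the same $\beta_i^l,n_i^l,\tilde n_i^l$, using the square roots of the limiting covariance matrices. Since $\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|\le\|\Gamma-\bar\Gamma\|^{1/2}$ for positive matrices, the Gaussian variables change by $\prec d^{-1/4}$. The ideal preactivation is standard Gaussian, so $\varphi'(z_i^l)$ changes with probability $O(d^{-1/5})$. By (3), each $\sqrt p\,X_i$ changes by $O(d^{-\varepsilon})$ in $L^{32}$.

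Apply (R3) to the differences between the summands in step 2 and their ideal versions. The fluctuations change by $O(d^{-\varepsilon})$ in $L^4$. The ideal drift is zero, and step 3 bounds the actual drift. Hence $\sqrt p\,\Xi\cdot\Xi'$ is within $O(d^{-\varepsilon})$ in $L^4$ of its ideal version, which we call $\Omega$.

This $\Omega$ is independent of $(x,x')$. It is $p^{-1/2}$ times a sum of $Lp$ independent centered variables with bounded fourth moments. Those in layer $l$ have variance $E\operatorname{tr}S^l(\beta,\nu)^2$. With
$$\mu=\sum_{l=1}^LE\operatorname{tr}S^l(\beta,\nu)^2,$$
we get $E\Omega^2=\mu$ and $E\Omega^4=3\mu^2+O(1/p)$.

Finally, $p\,\Xi^TS\Xi$ and $p|S|^2$ are sums over layers of averages over neurons. They differ from their ideal versions by $O(d^{-\varepsilon})$ in $L^4$. Both ideal versions have mean $\mu$, and (R3) completes the proof. ∎

## References

[1] Y. Takeishi, M. Iida, J. Takeuchi, "Approximate spectral decomposition of Fisher information matrix for simple ReLU networks," arXiv:2111.15256.

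[2] A. Jacot, F. Gabriel, C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," NeurIPS, 2018.

[3] A. Bietti, J. Mairal, "On the inductive bias of neural tangent kernels," NeurIPS, 2019.

[4] J. Takeuchi et al., "Neural tangent kernels and Fisher information matrices for simple ReLU networks with random hidden weights," arXiv:2507.18555.

[5] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, 2021.

[6] S. Mei, T. Misiakiewicz, A. Montanari, "Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration," *Appl. Comput. Harmon. Anal.*, 2022.

[7] A. Montanari, Y. Zhong, "The interpolation phase transition in neural networks: Memorization and generalization under lazy training," *Ann. Statist.*, 2022.

[8] J. Pennington, P. Worah, "The spectrum of the Fisher information matrix of a single-hidden-layer neural network," NeurIPS, 2018.

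[9] L. Benigni, E. Paquette, "Eigenvalue distribution of the Neural Tangent Kernel in the quadratic scaling," arXiv:2508.20036.

[10] Z. Fan, Z. Wang, "Spectra of the Conjugate Kernel and Neural Tangent Kernel for linear-width neural networks," NeurIPS, 2020.

[11] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro, "Deterministic equivalent and error universality of deep random features learning," arXiv:2302.00401.

[12] R. Karakida, S. Akaho, S. Amari, "Universal statistics of Fisher information in deep neural networks: Mean field approach," AISTATS, 2019.

[13] Y. Arjevani, "Eigenvalues of the Hessian in deep learning: The origin of symmetry and its breaking," arXiv:2610.09919.

[14] J. Martens, R. Grosse, "Optimizing neural networks with Kronecker-factored approximate curvature," ICML, 2015.

[15] N. Muca Cirone, J. Hamdan, C. Salvi, "Genus expansion for non-linear random matrix ensembles with applications to neural networks," arXiv:2407.08459.

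[16] C. Jones, L. Pesenti, "Fourier analysis of iterative algorithms," arXiv preprint, 2024.

[17] K. Ahn, D. Medarametla, A. Potechin, "Graph matrices: Norm bounds and applications," arXiv:1604.03423.

[18] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," arXiv:2412.18468.

[19] G. Yang, "Tensor programs II: Neural tangent kernel for any architecture," arXiv:2006.14548.

[20] P. Diaconis, D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[21] Y. Cho, L. Saul, "Kernel methods for deep learning," NIPS, 2009.

[22] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[23] G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[24] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
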